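# Optimal Scaling Laws in Multiclass Classification: Width–Data Tradeoffs and SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best cross-entropy that any training procedure can reach with width $m$ and $n$ samples on a high-dimensional Gaussian mixture with power-law class frequencies. Above the noise floor, our upper and lower bounds agree up to constants. The optimal law is not additive. Besides a width term and a data term, it contains a third power law in the product $mn$, which can exceed both by a polynomial factor. Wider models are therefore more sample efficient for information-theoretic reasons, whatever the optimizer, depth or number of epochs. The same law holds for arbitrary models stored in a corresponding number of bits.

We then derive the compute-optimal frontier. It can be attained across a polynomially large range of widths, and free principal subspaces change its exponent. Finally, we prove that the last iterate of one-pass SGD attains the optimal law up to logarithmic factors, for logistic regression in which the labels are sketched instead of the inputs.

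## 1 Introduction

Large training runs are planned with scaling laws. The most widely used one writes the reducible loss as a power of model size plus a power of sample size [HBM+22]. In this form, a model that is large enough to represent a good predictor gains little from being larger. Yet larger models are observed to need fewer samples [KMH+20], and recent fits favor a coupling between the two resources [VYLA26, AOA+26]. Most theory fixes an architecture and an optimizer, so it cannot tell whether such a coupling comes from the method or from the learning problem.

Tsiolis, Wu, Thrampoulidis and Erdogdu [TWTE26] recently proposed a model for cross-entropy scaling laws. It has $K$ classes with frequencies $\pi_i\propto i^{-\alpha}$, orthonormal means in $\mathbb R^d$, and noise level $\sigma$. For logistic regression on $m$ principal components, they prove the additive law $m^{-(\alpha-1)}+t^{-(1-1/\alpha)}$, up to logarithms, for training times $t\lesssim1/\sigma$. They also observe that a Gaussian sketch need not create this bottleneck, and they ask what other optimizers and data reuse would change. These points suggest a question about the model itself:

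> *What is the best scaling law over all sketches, architectures and training algorithms, and does SGD achieve it?*

### 1.1 Our Contributions

We allow any predictor that reads its input through $m$ linear measurements. Both the measurements and the rest of the predictor may depend on the training set in any way. In this summary, $\alpha>1$ and logarithms are suppressed.

1. **The minimax scaling law.** In Section 2, we show that the optimal risk is
$$
\Big(\frac{\sigma^2}{m}\Big)^{\alpha-1}+\Big(\frac{1+\sigma^4d}{n}\Big)^{1-1/\alpha}+\Big(\frac{\sigma^4d}{mn}\Big)^{\frac{\alpha-1}{\alpha+1}}.
$$
With the logarithms restored, the result is tight up to constants. It also holds for arbitrary predictors stored in $md$ bits. For Zipf's law, $\alpha=1$, we obtain the exact leading term.

2. **The compute-optimal frontier.** In Section 3, we optimize under a budget on $mn$. The compute exponent passes from $(\alpha-1)/\alpha$ to $(\alpha-1)/(\alpha+1)$ as the budget grows. When principal subspaces are free, as in [TWTE26], it passes from $(\alpha-1)/\alpha$ to $(\alpha-1)/(\alpha+2)$.

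3. **Optimality of online SGD.** In Section 4, we show that constant-step SGD with a fixed random label embedding matches all three terms. In the regime of that result, changing the optimizer or reusing data can gain only logarithmic factors.

### 1.2 Related Work

**Neural scaling laws.** Sketched linear regression is analyzed in [BAP24, PPXP24, LWK+24]. Mixed size–time terms can occur there, but they describe a particular random feature map and optimizer. Other solvable models include sketched softmax regression [CZL+26], bigrams [KB25, ED26], and memorization of discrete items [Hut21, MLGT23]. Jeon and Van Roy [JV24] derive compute allocations from information-theoretic upper bounds. Superposition, the storage of more features than dimensions, is studied in [EHO+22, LLG25]. We are not aware of an earlier joint law for cross-entropy with matching bounds over all learners of a given width.

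**Memorization and sample size.** The closest lower bounds are those of Feldman, Kornowski and Lyu [FKL25], who build on [BBF+21]. For a Gaussian cluster with $\sigma^4d\approx1$ in our normalization, they show that a classifier trained on $r$ examples must retain about $d/r$ bits of them. They extend this to mixtures of clusters. This anticipates the product term in our bit-limited model, where we follow their use of strong data processing inequalities. Our implementation combines ideas from [ALPC19, BHÖ20]. Memorization bounds do not constrain our width-limited predictors, which may store the entire training set. For those we use a symmetrization argument on the rotation group.

**Label embeddings.** Our upper bound uses an outer-product associative memory, as in [CDB24], with noisy estimates as keys. Compressing labels by a random matrix goes back at least to [HKLZ09].

### 1.3 Preliminaries

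**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and $C,c$ involve positive constants that depend only on $\alpha$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\pi(J)=\sum_{i\in J}\pi_i$, and $n_i$ for the number of training samples with label $i$.

**Problem setup.** We use the model of [TWTE26] with Gaussian noise:
$$
\mathbb P(y=i)=\pi_i\propto i^{-\alpha}\quad(i\in[K]),\qquad x=\mu_y+\sigma z,\qquad z\sim\mathcal N(0,I_d).\tag{1}
$$
The means are orthonormal, $3\le K\le d$, $0<\sigma\le1$ and $\alpha\ge1$. A predictor $q$ maps inputs to distributions on $[K]$. Its risk is
$$
\mathcal R(q)=\sum_i\pi_i\mathcal L_i(q),\qquad \mathcal L_i(q)=\mathbb E_{x\mid y=i}[-\log q_i(x)].
$$

A *learner* knows $\alpha,K,d,\sigma$ but not the means. It maps $n$ independent samples and a random seed measurably to a predictor. We consider two size constraints.

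- **Width $m$.** The predictor is $q(x)=F(Sx)$ with $S\in\mathbb R^{m\times d}$. Both $S$ and the function $F$ may depend on the data. This includes every feedforward network with $m$ units in its first layer.
- **$md$ bits.** The predictor is determined by the seed and a data-dependent string of $md$ bits. Its form is unrestricted.

The minimax risk is
$$
\mathcal R^*(m,n)=\inf_{\text{learners}}\ \sup_{\mu_1,\dots,\mu_K}\ \mathbb E\,\mathcal R(q).
$$
Every statement about $\mathcal R^*$ holds under either constraint. Only the final predictor is constrained, so training a larger model and compressing it on the same data is allowed.

## 2 The Minimax Scaling Law

The law is governed by an effective noise level for learning the $k$ most frequent classes:
$$
\Lambda(k)=\sigma^2\Big(1+\frac km\Big)\Big(1+\frac{\sigma^2d\,k^\alpha}{n}\Big).\tag{2}
$$
The first bracket is the amplification caused by storing $k$ templates in $m$ dimensions. The second is the squared norm of a template estimated from $nk^{-\alpha}$ samples. The brackets multiply because estimation errors are superposed along with the templates. Define the real number
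$$
k_*=\max\{k\ge1:\ k^\alpha\le n,\ \Lambda(k)\log k\le1\}.
$$

### 2.1 The Case $\alpha>1$

**Theorem 1 (Minimax Scaling Law).** *Let $\alpha>1$ and $\ell=\log k_*$. There is a constant $C_0$ such that, if $C_0\le k_*\le K/C_0$, $\sigma^2\ell\le1/C_0$ and $m\ge C_0\ell$, then*
$$
\mathcal R^*(m,n)\asymp\ell\,k_*^{1-\alpha}\asymp\ell\left[\Big(\frac{\sigma^2\ell}{m}\Big)^{\alpha-1}+\Big(\frac{1+\sigma^4d\ell}{n}\Big)^{1-1/\alpha}+\Big(\frac{\sigma^4d\ell}{mn}\Big)^{\frac{\alpha-1}{\alpha+1}}\right].\tag{3}
$$

The proof is in Appendices A–C. A condition $\sigma^2\ell\lesssim1$ is unavoidable, since confusion between the first two classes already gives a Bayes risk of at least $e^{-C/\sigma^2}$. There are three regimes.

- **Width-limited.** A layer of width $m$ resolves about $m/(\sigma^2\ell)$ classes, whereas projection on $m$ principal components resolves $m$. Noise makes the power law in $m$ unavoidable for every sketch.
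- **Data-limited.** A class is learned once it has about $1+\sigma^4d\ell$ examples.
- **Product-limited.** The width would suffice with more data, and the data would suffice with more width. The risk depends on them through $mn$.

**Remark (Failure of additivity).** Take $\alpha=2$, $K=d$, $\sigma^2=d^{-1/2}$, $m\asymp d^{1/4}$ and $n\asymp d^{5/4}$. Up to logarithms, the optimal risk is $d^{-1/2}$. It falls to $d^{-3/4}$ with unlimited data at the same width, and to $d^{-5/8}$ with unlimited width on the same data. A law $\mathcal R^*\asymp(f(m)+g(n))^c$ with $f,g\ge0$ and fixed $c>0$ would bound the first number by a constant times the sum of the other two. Thus no such law holds uniformly, even if $f$ and $g$ depend on $d$ and $\sigma$.

The main step is the lower bound behind the third term. We draw the means from a random rotation. Averaging the posterior over the rotations that the first layer cannot see leaves the predictor's loss unchanged. The averaged log-density varies only along directions of rank at most $2m$. A log-Sobolev inequality then limits the information that can pass through the layer.

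### 2.2 The Case $\alpha=1$

At the exponent associated with word frequencies, we can identify the leading constant.

**Theorem 2 (Zipf Scaling Law).** *Let $\alpha=1$. There is a constant $C_0$ such that, if $K\ge\max\{C_0,k_*\}$, $\sigma^2\log K\le1/C_0$ and $m\ge C_0\log K$, then*
$$
\mathcal R^*(m,n)=\frac{(\log K)^2-(\log k_*)^2}{2\log K}+O(\log\log K).
$$

## 3 Compute-Optimal Scaling Laws

One pass through a first layer of width $m$ costs order $mdn$, and [TWTE26] charge $mKn$. In either convention, a compute budget is a constraint $mn\le B$.

In [TWTE26], principal components are obtained outside this budget. To cover that setting, let $\mathcal R^*_{\rm PCA}$ be the minimax risk of width-$m$ learners that are also given the principal subspaces $\mathrm{span}\{\mu_1,\dots,\mu_j\}$ for every power of two $j\le K$. Some limit on resolution is needed, since the full ordered eigenbasis would reveal every labelled mean up to sign.

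**Theorem 3 (Compute-Optimal Frontier).** *Let $\alpha>1$. There are constants $C_0,C_1$ with the following property. Let $C_0\le k\le K/C_0$, $\ell=\log k$ and $\sigma^2\ell\le1/C_0$. For the budget $B=\ell k^\alpha(1+\sigma^4dk)$,*
$$
\min_{m\ge C_1\ell,\ mn\le B}\mathcal R^*(m,n)\asymp\ell k^{1-\alpha}.
$$
*This order is attained with $n=\lfloor B/m\rfloor$ by every width in the range*
$$
C_1\ell(1+\sigma^2k)\le m\le4C_1\min\{k,\ \ell(1+\sigma^4dk)\}.\tag{4}
$$
*The same statements hold for $\mathcal R^*_{\rm PCA}$ with $d$ replaced by $k$.*

Eliminating $k$, the two frontiers are
$$
\begin{aligned}
\text{without PCA:}&\quad\ell\Big[(\ell/B)^{\frac{\alpha-1}{\alpha}}+(\sigma^4d\ell/B)^{\frac{\alpha-1}{\alpha+1}}\Big],\\
\text{with free PCA:}&\quad\ell\Big[(\ell/B)^{\frac{\alpha-1}{\alpha}}+(\sigma^4\ell/B)^{\frac{\alpha-1}{\alpha+2}}\Big].
\end{aligned}
$$

**A flat optimum.** An additive power law determines the best width up to a constant factor. In contrast, when $\sigma^4d\ell\asymp1$ and $\sigma^2k\ge1$, the endpoints of (4) differ by a factor of order $\sqrt{d/\ell}$. Width and data can be exchanged throughout this range.

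**Comparison with PCA-based capacity control.** The gradient-flow allocation of [TWTE26] spends $B\asymp k^{\alpha+1}\log K$ to learn $k$ classes. Their time horizon forces $\sigma^2k\lesssim1$. There, Theorem 3 shows that the same side information permits a budget smaller by a factor of order at least $k$. When $\sigma^4k\gg\log K$, which lies beyond their horizon, that allocation is smaller than any learner requires. So with free PCA, the exponent $(\alpha-1)/(\alpha+1)$ describes neither part of the optimal frontier.

## 4 Online Stochastic Gradient Descent

We now show that logistic regression attains (3) up to logarithms. Put $L=\log d$. Fix $A=[a_1,\dots,a_K]\in\mathbb R^{m\times K}$ with unit columns such that
$$
|\langle a_i,a_j\rangle|\lesssim\sqrt{L/m}\quad(i\ne j),\qquad\|[a_1,\dots,a_j]\|^2\lesssim1+j/m\quad(j\le K).\tag{5}
$$
For $m\ge L$, independent entries $\pm m^{-1/2}$ satisfy (5) with probability at least $1-1/d$, by Hoeffding's inequality and [Ver18, Theorem 4.4.5].

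The predictor is $\mathrm{softmax}(A^\top Sx)$, and we write $\mathcal R(S)$ for its risk. Online SGD on the cross-entropy starts at $S_0=0$ and uses a fresh sample at each step:
$$
S_t=S_{t-1}+\eta\,A(e_{y_t}-p_t)\,x_t^\top,\qquad p_t=\mathrm{softmax}(A^\top S_{t-1}x_t).\tag{6}
$$

**Theorem 4 (Scaling Law for SGD).** *Let $\alpha>1$. There is a constant $C_0$ with the following property. Suppose $\min\{m,K\}\ge C_0L^3$, $m\le d$ and $n\le d^{\alpha+2}$. Let $\eta\le1$ and $k=(\eta n)^{1/\alpha}\in[1,K]$. If*
$$
\Lambda(k)=\sigma^2(1+k/m)(1+\eta\sigma^2d)\le\frac1{C_0L^5},
$$
*then, for all orthonormal means,*
$$
\mathbb E\,\mathcal R(S_n)\lesssim L^{2-1/\alpha}(\eta n)^{-(1-1/\alpha)}.
$$

**Corollary 5 (SGD Is Nearly Minimax).** *Assume the hypotheses of Theorem 1, the conditions on $m,K,n$ in Theorem 4, and $\sigma^2\le1/(2C_0L^5)$. For a step size that does not depend on the means,*
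$$
\mathbb E\,\mathcal R(S_n)\lesssim L^{5\alpha}\,\mathcal R^*(m,n).
$$

The proofs are in Appendix D. In the product-limited regime, the step size is $\eta\approx m/(\sigma^4dk)$. This exceeds the usual stability scale $1/\mathbb E\|x\|^2$ by the overparameterization factor $m/(\sigma^2k)$. SGD thus converts extra width into fewer samples by taking larger steps. The weights accumulate substantial noise, and the proof shows that little of it reaches the logits.

## 5 Conclusion

We found the optimal dependence of cross-entropy on width and sample size for power-law Gaussian mixtures. It includes a term in their product that no algorithm can remove, and online SGD attains the whole law up to logarithms.

Our results concern isotropic noise and risks above the Bayes floor. The excess risk near that floor remains to be determined, as does the case $\alpha<1$. We have not optimized the logarithms in Theorem 4, and we do not analyze joint training of $A$ and $S$.

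---

## A Proofs of the Lower Bounds

Throughout the appendices, let
$$
\Lambda_0(k)=\Lambda(k)-\sigma^2=\frac{\sigma^2k}{m}+\frac{\sigma^4dk^\alpha}{n}+\frac{\sigma^4dk^{\alpha+1}}{mn}.
$$
In statements about $\mathcal R^*_{\rm PCA}$, replace $d$ by the argument $k$ in $\Lambda$ and $\Lambda_0$. In both settings, $\Lambda_0(k)/k$ is nondecreasing.

### A.1 Inequalities on the Rotation Group

Let $\nu$ be Haar measure on $SO(D)$, $D\ge3$, with the Riemannian metric induced by the Frobenius norm. Every probability measure $\rho=h\nu$ with smooth positive density satisfies
$$
\mathrm{KL}(\rho\|\nu)\lesssim\frac1D\int\|\nabla\log h\|_F^2\,d\rho,\qquad W_2^2(\rho,\nu)\lesssim\frac1D\,\mathrm{KL}(\rho\|\nu).\tag{7}
$$
The first is the log-Sobolev inequality [Mec19, Chapter 5]. It implies the second by [OV00, Theorem 1]. We take $W_2$ with respect to Frobenius distance, which is at most geodesic distance.

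**Lemma A.1 (Information in a Test Point).** *Let $P_i$ and $Q$ be the laws of $Oe_i+\sigma z$ under $O\sim\rho$ and $O\sim\nu$, with independent $z\sim\mathcal N(0,I_D)$. Then $Q$ does not depend on $i$, and*
$$
\sum_{i=1}^D\mathrm{KL}(P_i\|Q)\lesssim\frac{\mathrm{KL}(\rho\|\nu)}{\sigma^2D}.
$$

*Proof.* Under $\nu$, every column is uniform on the sphere. For any coupling $(O,O')$ of $\rho$ and $\nu$, joint convexity gives $\mathrm{KL}(P_i\|Q)\le\mathbb E\|(O-O')e_i\|^2/(2\sigma^2)$. Sum over $i$, optimize the coupling and apply (7). ∎

**Lemma A.2 (The Posterior Seen Through a Narrow Layer).** *Let $d\rho\propto e^{\langle X,O\rangle}d\nu$ for a matrix $X$, and let $\Pi$ be an orthogonal projector of rank at most $m$. There is a measure $\bar\rho$ with smooth positive density such that $\Pi O$ has the same law under $\rho$ and $\bar\rho$, and*
$$
\mathrm{KL}(\bar\rho\|\nu)\lesssim m\|X\|^2/D.
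$$

*Proof.* Let $\mathcal G=\{R\in SO(D):\Pi R=\Pi\}$. Let $\bar\rho$ be the law of $RO$, where $O\sim\rho$ and $R$ is an independent Haar element of $\mathcal G$. This preserves $\Pi O$. The density of $\bar\rho$ is
$$
h(O)\propto\int_{\mathcal G}e^{\langle X,RO\rangle}\,dR,
$$
which is invariant under left multiplication by $\mathcal G$.

A tangent vector at $O$ is $\Omega O$ with $\Omega$ antisymmetric. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0=(I-\Pi)\Omega(I-\Pi)$. Since $e^{s\Omega_0}\in\mathcal G$, the derivative of $h$ along $\Omega_0O$ vanishes. The matrix $\Omega_1=\Pi\Omega+(I-\Pi)\Omega\Pi$ has rank at most $2m$, and $\|\Omega_1\|_F\le\|\Omega\|_F$.

The derivative of $\log h$ along $\Omega_1O$ is a weighted average over $R$ of $\langle X,R\Omega_1O\rangle$. By duality of the operator and nuclear norms, its absolute value is at most $\sqrt{2m}\,\|X\|\,\|\Omega\|_F$. Hence $\|\nabla\log h\|_F^2\le2m\|X\|^2$, and (7) applies. ∎

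### A.2 Risk on a Block of Classes

Take the means to be the first $K$ columns of a Haar element of $SO(d)$. Fix the training labels, and put $n_i=0$ for $K<i\le d$.

**Lemma A.3 (Block Lower Bound).** *Let $U\subset[d]$ have size $D\ge3$. Suppose $n_i\le r$ for all $i\in U$, where $r\ge0$ is an integer, and put $n_U=\sum_{i\in U}n_i$. Set $\bar m=m$ for width-$m$ learners and $\bar m=md/D$ for $md$-bit learners. Even if all columns outside $U$ are revealed, every nonempty $J\subset U\cap[K]$ satisfies*
$$
\mathbb E\sum_{i\in J}\pi_i\mathcal L_i(q)\ge\sum_{i\in J}\pi_i\log\frac{\pi(J)}{\pi_i}-C\,\mathcal I\max_{i\in J}\pi_i,\qquad
\mathcal I=\min\Big\{\frac{\bar m}{\sigma^2},\frac{n_U}{\sigma^4D},\frac{\bar mr}{\sigma^4D}\Big\}.
$$

*Proof.* Condition on the seed, the revealed columns, and the samples with labels outside $U$. Let $V$ be the orthogonal complement of the revealed columns. Condition also on the $V^\perp$ components of the remaining training noises and of the test noise.

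In a suitably oriented basis of $V$, the hidden columns form a Haar matrix $O\in SO(D)$. The remaining training and test points have the form $Oe_i+\sigma z$, with independent standard Gaussian noises in $\mathbb R^D$. A width-$m$ predictor reads such a point through a projector of rank at most $m$.

Let $\Theta$ be a variable that determines the predictor and a projector $\Pi$ through which it reads its input. The choice $\Pi=I$ is always allowed. Let $P_i$ be the law of $\Pi(Oe_i+\sigma z)$ given $\Theta$, and let $Q$ be any law determined by $\Theta$. The Donsker–Varadhan inequality gives
$$
\mathbb E_{P_i}[-\log q_i]\ge-\log\mathbb E_Q[q_i]-\mathrm{KL}(P_i\|Q).
$$
Since $\sum_{i\in J}\mathbb E_Q[q_i]\le1$, Gibbs' inequality reduces the lemma to showing
$$
\Delta:=\mathbb E\sum_{i\in U}\mathrm{KL}(P_i\|Q)\lesssim\mathcal I.
$$
We may choose $\Theta$ and $Q$ separately for each entry of the minimum.

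**The data bound.** Let $\Theta$ be the remaining data. Comparing their conditional law with pure noise gives $I(O;\Theta)\le n_U/(2\sigma^2)$. Lemma A.1, applied to the posterior, gives $\Delta\lesssim n_U/(\sigma^4D)$. This also settles the case $r=0$.

For $r\ge1$, put $\tau^2=\sigma^2/r$ and $\bar X=O+\tau G$, where $G$ is a standard Gaussian matrix. Column $i$ of $\bar X$ is distributed as the mean of $r$ samples from class $i$. Adding independent Gaussian residuals reconstructs those samples, of which we keep $n_i$. After conditioning on the residuals, the data are a function of $\bar X$.

**Width $m$.** Take $\Theta=\bar X$ and $\mathrm{rank}\,\Pi\le m$. If $Q$ is the law of $\sigma\Pi z$, convexity gives
$$
\Delta\le\mathbb E\|\Pi O\|_F^2/(2\sigma^2)\le m/(2\sigma^2).
$$
When $\tau^2D<1$, this also gives the third entry of the minimum.

Suppose $\tau^2D\ge1$, so that $\mathbb E\|\bar X\|^2\lesssim\tau^2D$. As $\|O\|_F$ is constant, the posterior is proportional to $e^{\langle\bar X,O\rangle/\tau^2}d\nu$. Given $\bar X$, the projector $\Pi$ is fixed. Apply Lemma A.2, then Lemma A.1 to $\bar\rho$, and project by $\Pi$. This gives
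$$
\Delta\lesssim\frac1{\sigma^2D}\cdot\frac{m\,\mathbb E\|\bar X\|^2}{\tau^4D}\lesssim\frac{mr}{\sigma^4D}.
$$

**$md$ bits.** Let $\Theta$ be the stored string. Then $I(O;\Theta)\le md$, and Lemma A.1 gives $\Delta\lesssim\bar m/\sigma^2$.

For each string $\theta$ of positive probability, $g_\theta(O)=\mathbb P(\Theta=\theta\mid O)$ is a Gaussian convolution. It is smooth and positive on $\mathbb R^{D\times D}$, and its Euclidean gradient satisfies
$$
\nabla\log g_\theta(O)=u/\tau,\qquad u=\mathbb E[G\mid O,\Theta=\theta].
$$
Jensen's inequality gives $e^{\|u\|_F^2}\le\mathbb E[e^{\langle u,G\rangle}\mid O,\Theta=\theta]\le e^{\|u\|_F^2/2}/g_\theta(O)$. Thus $\|u\|_F^2\le2\log(1/g_\theta(O))$. The posterior density is proportional to $g_\theta$, so (7) yields
$$
I(O;\Theta)\lesssim\frac{H(\Theta\mid O)}{\tau^2D}\le\frac{\bar m}{\tau^2}.
$$
Lemma A.1 now gives $\Delta\lesssim\bar mr/(\sigma^4D)$. ∎

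### A.3 The Tail Risk

**Proposition A.4.** *Let $\alpha>1$ and $C_0\le k\le K/C_0$, with $C_0$ large. If $\max\{k^\alpha/n,\Lambda_0(k)\log k\}\ge1/2$, then $\mathcal R^*(m,n)\gtrsim k^{1-\alpha}\log k$. The same holds for $\mathcal R^*_{\rm PCA}$.*

*Proof.* Replace $k$ by a power of two in $[C'k,2C'k]$, with $C'$ a large constant. Now $C'\le k\le K/3$, and either $k^\alpha/n\ge C'/2$ or $\Lambda_0(k)\log k\ge C'/2$.

Let $s=\sum_{i>k}\pi_i\lesssim k^{1-\alpha}$ and $r=\lfloor4ns/k\rfloor$. With probability at least $1/2$, the labels satisfy $\sum_{i>k}n_i\le2ns$. Fix such labels. At most $k/2$ indices $i>k$ have $n_i>r$. Put
$$
U=\{k<i\le d:n_i\le r\},\qquad J=U\cap(k,2k].\tag{8}
$$
Then $D\ge d/2$, $|J|\ge k/2$, $n_U\lesssim nk^{1-\alpha}$ and $r\lesssim nk^{-\alpha}$. Hence $\mathcal I\lesssim k/\Lambda_0(k)$. The frequencies in $J$ are comparable, so Lemma A.3 gives
$$
\mathbb E\sum_{i\in J}\pi_i\mathcal L_i(q)\ge\pi(J)\big(\log k-C-C\mathcal I/k\big).\tag{9}
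$$
If $k^\alpha/n\ge C'/2$, then $r=0$ and $\mathcal I=0$. Otherwise $\mathcal I/k\lesssim(\log k)/C'$. In both cases the right side is at least $\frac12\pi(J)\log k\gtrsim k^{1-\alpha}\log k$. Losses are nonnegative, and the supremum over means dominates the Haar average, so the claim follows.

For $\mathcal R^*_{\rm PCA}$, use $U=J$ instead. The revealed columns then determine every subspace given to the learner. The same calculation applies with $D\asymp k$. ∎

## B Proofs of the Upper Bounds

**Lemma B.1 (Superposed Templates).** *Let $2\le k\le K$ and $r\ge1$ be integers, and put*
$$
\lambda=\sigma^2(1+k/m)(1+\sigma^2d/r)+1/m.
$$
*If $\lambda\log k\le c$ for a small constant $c$, there is a classifier $\hat y$ that has width $m$ and uses $md$ bits, with the following guarantee. Given the training labels, $\mathbb P(\hat y\ne y\mid y=j)\lesssim k^{-\alpha}$ for every $j\le k$ with $n_j\ge r$.*

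*Proof.* Let $m'=\lfloor m/C_*\rfloor$, with an absolute constant $C_*$ fixed below. Since $m\ge(\log k)/c$, a random sign construction gives $A\in\mathbb R^{m'\times k}$ with unit columns, pairwise inner products at most $1/4$, and $\|A\|^2\lesssim1+k/m$.

Let $I=\{j\le k:n_j\ge r\}$ and $\tau^2=\sigma^2/r$. For $j\in I$, the average of the first $r$ samples of class $j$ is $\hat\mu_j=\mu_j+\tau\zeta_j$, with independent standard Gaussian $\zeta_j$. Set
$$
S=\sum_{j\in I}a_j\hat\mu_j^\top,\qquad h^2=\frac{k(1+\tau^2d)}{m'd}.
$$
Round the entries of $S$ independently and without bias to adjacent points of $h\mathbb Z$, obtaining $\tilde S$. Define $\hat y=\arg\max_{i\le k}a_i^\top\tilde Sx$.

**Size.** With probability at least $1-e^{-d}$,
$$
\|S\|_F\le\|A\|_F\,\|[\hat\mu_j]_{j\in I}\|\le\sqrt k\,(1+4\tau\sqrt d).
$$
The entries of the integer matrix $\tilde S/h$ then have absolute sum at most $Cm'd$. There are at most $2^{C_*m'd}\le2^{md}$ such matrices for an absolute $C_*$. If $\tilde S/h$ falls outside this set, store zero instead.

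**Accuracy.** For $x=\mu_y+\sigma z$ with $y\in I$,
$$
a_i^\top\tilde Sx-\langle a_i,a_y\rangle=\sigma\sum_{j\in I}\langle a_i,a_j\rangle\langle\mu_j,z\rangle+\tau\sum_{j\in I}\langle a_i,a_j\rangle\langle\zeta_j,x\rangle+a_i^\top(\tilde S-S)x.
$$
The first term is centered Gaussian with variance at most $\sigma^2\|A\|^2$. Given $x$, the second is centered Gaussian with variance at most $\tau^2\|A\|^2\|x\|^2$. Given $x$ and $S$, the third is sub-Gaussian with variance proxy $h^2\|x\|^2$.

Outside an event of probability $e^{-d}$, we have $\|x\|^2\lesssim1+\sigma^2d$. All three variances are then $O(\lambda)$, because $\tau\le\sigma$ and $k\le d$. The classifier is correct if each term is at most $1/9$ in absolute value for every $i$. Its error probability is therefore at most $6ke^{-c'/\lambda}+2e^{-d}\lesssim k^{-\alpha}$. ∎

We use this lemma with $r=\lceil n\pi_k/2\rceil$. For $j\le k$, Chernoff's bound gives
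$$
\mathbb P(n_j<r)\le e^{-n\pi_j/8}\le\frac8{n\pi_j}.\tag{10}
$$

**Proposition B.2.** *Let $\alpha>1$. There is a constant $C_1$ with the following property. Suppose $2\le k\le K$, $m\ge C_1\log k$, $\sigma^2\log k\le1/C_1$, and $\max\{k^\alpha/n,\Lambda_0(k)\log k\}\le M$ for some $M\ge1$. Then $\mathcal R^*(m,n)\le C_Mk^{1-\alpha}\log k$, where $C_M$ depends only on $\alpha$ and $M$. The same holds for $\mathcal R^*_{\rm PCA}$.*

*Proof.* If $k<2C_1M$, use $q=\pi$, whose risk is bounded by a constant. Otherwise replace $k$ by the largest power of two that is at most $k/(C_1M)$. Now $k^\alpha\le n$ and $(\Lambda(k)+1/m)\log k\le3/C_1$. Since $r\gtrsim nk^{-\alpha}$, Lemma B.1 applies for large $C_1$.

Predict $q=(1-k^{-\alpha})e_{\hat y}+k^{-\alpha}\pi$. By (10),
$$
\mathbb P(\hat y\ne y,\ y\le k)\lesssim k^{-\alpha}+k/n\lesssim k^{1-\alpha}.
$$
The loss is at most $2k^{-\alpha}$ when $\hat y=y$, and it never exceeds $\log(k^\alpha/\pi_y)$. Therefore
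$$
\mathbb E\,\mathcal R(q)\lesssim k^{1-\alpha}\log k+\sum_{i>k}\pi_i\log(k^\alpha/\pi_i)\lesssim k^{1-\alpha}\log k.
$$
For $\mathcal R^*_{\rm PCA}$, first project onto $\mathrm{span}\{\mu_1,\dots,\mu_k\}$. Lemma B.1 involves only the first $k$ classes, so it applies with $k$ in place of $d$. ∎

## C Proofs of the Scaling Laws

### C.1 Proof of Theorem 1

By continuity, $\max\{k_*^\alpha/n,\Lambda(k_*)\ell\}=1$. Since $\sigma^2\ell\le1/2$,
$$
\tfrac12\le\max\{k_*^\alpha/n,\ \Lambda_0(k_*)\ell\}\le1.
$$
Propositions A.4 and B.2 give $\mathcal R^*\asymp\ell k_*^{1-\alpha}$. Expanding $\Lambda_0$ in the same display gives
$$
\frac1{k_*}\asymp\frac{\sigma^2\ell}m+\Big(\frac{1+\sigma^4d\ell}{n}\Big)^{1/\alpha}+\Big(\frac{\sigma^4d\ell}{mn}\Big)^{1/(\alpha+1)},
$$
which proves (3). ∎

### C.2 Proof of Theorem 2

Put $b=\log K$. The normalizing constant of $\pi$ is $b+O(1)$. Hence $\log(1/\pi_i)=\log i+O(\log b)$, and for $1\le k\le K$,
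$$
\sum_{i>k}\pi_i\log i=\frac{b^2-(\log k)^2}{2b}+O(1).\tag{11}
$$
Changing $k$ by a factor $b^{O(1)}$ changes this sum by $O(\log b)$.

**Lower bound.** Fix any training labels. For each power of two $k\in[b^2k_*,K/3]$, take $r=\lfloor bn/k\rfloor$ and define $U,J$ by (8). At most $k/b$ classes have $n_i>r$. Thus $D\ge d/2$, and $J$ carries at least a fraction $1-2/b$ of the mass of $(k,2k]$. Also $\mathcal I\lesssim bk/\Lambda_0(k)$.

If $k_*=n$, then $r=0$ and $\mathcal I=0$. Otherwise $\Lambda(k_*)\log k_*=1$, so $\Lambda_0(k_*)\ge1/(2b)$ and $\Lambda_0(k)\ge b/2$. In both cases $\mathcal I\lesssim k$. By (9), the block contributes at least $\sum_{k<i\le2k}\pi_i(\log i-C)$ to the Haar-averaged risk. The blocks are disjoint and cover $(2b^2k_*,K/3]$. Summing and using (11) proves the lower bound.

**Upper bound.** Let $k=\lfloor k_*/b^3\rfloor$. If $k<b$, the predictor $q=\pi$ suffices. Otherwise $r=\lceil n\pi_k/2\rceil\gtrsim n/(bk)$ and $\Lambda_0(k)\le b^{-3}$. Thus $\lambda\lesssim\sigma^2+b^{-2}+1/m$, and Lemma B.1 applies. Together with (10) and $k_*\le n$, it gives error probability $O(1/b)$ on each class $j\le k$. The predictor $q=\frac12e_{\hat y}+\frac12\pi$ has expected risk at most $O(1)+\sum_{i>k}\pi_i\log(1/\pi_i)$. Apply (11). ∎

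### C.3 Proof of Theorem 3

Take $C_1\ge1$ from Proposition B.2, and suppose $m\ge C_1\ell$ and $mn\le B$. If $\sigma^4dk\le1$, then $n\le2k^\alpha$. Otherwise $\Lambda_0(k)\ell\ge\sigma^4dk^{\alpha+1}\ell/B\ge1/2$. Proposition A.4 gives the lower bound in both cases.

The range (4) contains an integer, since $\ell(1+\sigma^2k)\le k$ and $1+\sigma^2k\le2(1+\sigma^4dk)$. Take $m$ in this range and $n=\lfloor B/m\rfloor$. Then $n\gtrsim k^\alpha$ and $mn\asymp B$. The first and third terms of $\Lambda_0(k)\ell$ are $O(1)$. The second equals $m/k$ times the third, so it is also $O(1)$. Proposition B.2 gives the upper bound.

These steps use only $d\ge k$, so they also apply to $\mathcal R^*_{\rm PCA}$ with $k$ in place of $d$. ∎

## D Proofs for Online SGD

Write $\kappa=1+k/m$, $\beta=1+\eta\sigma^2d$ and $\Lambda=\sigma^2\kappa\beta$. Let $\delta=d^{-C_\delta}$, with $C_\delta$ a large constant depending on $\alpha$. Implied constants may depend on $C_\delta$ and on the constants in (5), but not on $C_0$, which is chosen last. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ samples.

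### D.1 Class-wise Learning Dynamics

Let $n_j(t)$ count the occurrences of label $j$ up to time $t$. Define
$$
v_t=A(e_{y_t}-p_t),\qquad\gamma_t=1-p_{t,y_t},\qquad H_t=\mathrm{Cov}_{i\sim p_t}(a_i),
$$
$$
\theta_j(t)=\eta\sum_{s\le t:\,y_s=j}\gamma_s,\qquad\psi_j(t)=\frac1{1+e^{\theta_j(t)}/K},\qquad\Gamma_j=a_ja_j^\top+\frac{AA^\top}K.
$$
We always have $\|v_t\|\le2\gamma_t$ and $\|H_t\|\le1$. Consider four conditions at time $t$:

- **(a)** $\|z_t\|\le C_2\sqrt d$, and $|\langle u,z_t\rangle|\le C_2\sqrt L\,\|u\|$ for every $u\in\{\mu_j,S_{t-1}^\top a_j:j\le K\}$.
- **(b)** $n_j(t)\ge\pi_jt/2$ whenever $\pi_jt\ge C_2L$.
- **(c)** $C_2\sqrt L\,\sigma\|S_t\|\le1$.
- **(d)** $|a_i^\top S_t\mu_j-\theta_j(t)\mathbf 1\{i=j\}|\le1$ for all $i,j$.

Choose $C_2\ge1$ so that, at each time, (a) fails with conditional probability at most $\delta$ and (b) fails with probability at most $\delta$. Conditions (b)–(d) hold at time zero. Let $T$ be the first $t\in[n]$ at which a condition fails, with $T=n+1$ if none does. All times below are at most $n$.

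**Lemma D.1.**

*(i) Suppose $1\le t\le T$ and (a) holds at $t$. With $j=y_t$ and $\psi_j=\psi_j(t-1)$,*
$$
\gamma_t\asymp\psi_j,\qquad\|v_t-\gamma_ta_j\|\lesssim\gamma_t\sqrt{m^{-1}+K^{-1}},\qquad v_tv_t^\top\preceq C\psi_j^2\Gamma_j,\qquad H_t\preceq C\psi_j\Gamma_j.
$$

*(ii) For $t<T$ and all $j$, we have $\theta_j(t)\lesssim L$ and $\eta t\,\pi_j\psi_j(t)\lesssim L$.*

*(iii) For $1\le t\le T$, the weights $\omega_j=\eta\pi_j\psi_j(t-1)$ satisfy*
$$
\max_j\omega_j\lesssim\frac Lt,\qquad\sum_j\omega_j\lesssim\frac{Lk}t,\qquad\Big\|\sum_j\omega_j\Gamma_j\Big\|\lesssim\frac{L\kappa}t.
$$

*Proof.* (i) By (a) at time $t$ and (c), (d) at time $t-1$, each logit at $x_t$ is within $2$ of the corresponding entry of $\theta_j(t-1)e_j$. Hence $\gamma_t\asymp\psi_j$ and $p_{t,i}\lesssim\gamma_t/K$ for $i\ne j$. It follows that $v_t=\gamma_t(a_j-Aw)$ with $\|w\|^2\lesssim1/K$. With (5), this gives both bounds on $v_t$. For the last bound, use
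$$
H_t\preceq\sum_{i\ne j}p_{t,i}(a_i-a_j)(a_i-a_j)^\top\preceq2\gamma_ta_ja_j^\top+2\sum_{i\ne j}p_{t,i}a_ia_i^\top.
$$

(ii) Let $\phi(\theta)=\theta+(e^\theta-1)/K$, so that $\phi'(\theta_j)=1/\psi_j$. An occurrence of class $j$ increases $\theta_j$ by $\eta\gamma_s\le1$. Over this increment, $\phi'$ changes by a factor of at most $e$. Part (i) therefore gives $\phi(\theta_j(t))\asymp\eta n_j(t)$.

In particular, $\theta_j(t)\le\log(1+CKn)\lesssim L$. Since $\phi(\theta_j)\le(1+\theta_j)/\psi_j$, we also get $\eta n_j(t)\psi_j(t)\lesssim L$. If $\pi_jt\ge C_2L$, condition (b) finishes the proof. Otherwise the claim follows from $\eta\psi_j\le1$.

(iii) Part (ii) gives $t\omega_j\lesssim L$. Also $t\omega_j\le\eta n\pi_j\le(k/j)^\alpha$. Thus $\omega_j\lesssim Lu_j/t$, where $u_j=\min\{1,(k/j)^\alpha\}$ and $\sum_ju_j\lesssim k$. This proves the first two bounds. With $u_{K+1}=0$, summation by parts and (5) give
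$$
\Big\|\sum_ju_ja_ja_j^\top\Big\|\lesssim\sum_j(u_j-u_{j+1})(1+j/m)=u_1+\frac1m\sum_ju_j\lesssim\kappa.
$$
Finally, $k\|AA^\top\|/K\lesssim k/K+k/m\le\kappa$. ∎

### D.2 Martingale Bounds

We use the matrix Freedman inequality [Tro11, Corollary 1.3]. Suppose a $d_1\times d_2$ martingale starts at zero, its increments have norm at most $R$, and both its predictable quadratic variations have norm at most $V$. Then its norm ever reaches $u$ with probability at most
$$
(d_1+d_2)\exp\Big(-\frac{u^2/2}{V+Ru/3}\Big).
$$
For $d_1,d_2\le d$, its norm is therefore always $O(\sqrt{VL}+RL)$, with probability at least $1-\delta$.

Let $\tilde v_t=v_t$ if $t\le T$ and (a) holds at $t$, and let $\tilde v_t=0$ otherwise. Define
$$
Y_t=\eta\sum_{s\le t}\tilde v_s\mu_{y_s}^\top,\qquad N_t=\eta\sigma\sum_{s\le t}\big(\tilde v_sz_s^\top-\mathbb E_{s-1}[\tilde v_sz_s^\top]\big).
$$

**Lemma D.2.** *With probability at least $1-4K^2\delta$, for all $t\le n$ and $i,j\le K$,*
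$$
\|Y_t\|\lesssim L^2\sqrt\kappa,\quad\|N_t\|\lesssim L^{3/2}\sqrt{\kappa\beta},\quad\|N_t\mu_j\|\lesssim L^{3/2}\sqrt\beta,\quad|a_i^\top N_t\mu_j|\lesssim L^{3/2}\sqrt\Lambda.
$$

*Proof.* The event $\{s\le T\}$ is determined before step $s$. On it, Lemma D.1(i) gives $\tilde v_s\tilde v_s^\top\preceq C\psi_{y_s}^2\Gamma_{y_s}$ and $\|\tilde v_s\|\lesssim\psi_{y_s}$. These bounds do not involve $z_s$, which is independent of $y_s$.

For unit vectors $u\in\mathbb R^m$ and $w\in\mathbb R^d$, Cauchy–Schwarz, orthonormality of the means and Lemma D.1(iii) give
$$
\eta\,\big|u^\top\mathbb E_{s-1}[\tilde v_s\mu_{y_s}^\top]w\big|\lesssim\sum_j\omega_j\sqrt{u^\top\Gamma_ju}\,|\langle\mu_j,w\rangle|\lesssim\frac{L\sqrt\kappa}s.
$$
Since $\sum_{s\le n}1/s\lesssim L$, the predictable part of $Y_t$ has norm $O(L^2\sqrt\kappa)$.

The same bounds control the quadratic variations, which centering can only decrease. For $N_t$, they give
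$$
\eta\,\mathbb E_{s-1}[\|z_s\|^2\tilde v_s\tilde v_s^\top]\preceq Cd\sum_j\omega_j\Gamma_j,\qquad\eta\,\mathbb E_{s-1}[\|\tilde v_s\|^2z_sz_s^\top]\preceq C\Big(\sum_j\omega_j\Big)I.
$$
For $N_t\mu_j$ and $a_i^\top N_t\mu_j$, the vector $z_s$ is replaced by the scalar $\langle z_s,\mu_j\rangle$, of variance one. For $Y_t$, the two corresponding bounds are $C\sum_j\omega_j\Gamma_j$ and $C\sum_j\omega_j\mu_j\mu_j^\top$. Using (a) for the increments and summing over $s$, we obtain the following parameters up to constants.

| Martingale | $R$ | $V$ |
|---|---|---|
| $Y_t$ minus its predictable part | $1$ | $\kappa L^2$ |
| $N_t$ | $\eta\sigma\sqrt d$ | $\eta\sigma^2(d\kappa+k)L^2$ |
| $N_t\mu_j$ | $\eta\sigma\sqrt L$ | $\eta\sigma^2kL^2$ |
| $a_i^\top N_t\mu_j$ | $\eta\sigma\sqrt L$ | $\eta\sigma^2\kappa L^2$ |

Apply Freedman's inequality and a union bound, using $k\le d$ and $\eta,\sigma\le1$. ∎

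### D.3 Removing the Stopping Time

Let $\bar H_s=\mathbb E_{s-1}H_s$. The Jacobian of $v_s$ with respect to $z_s$ is $-\sigma H_sS_{s-1}$. Gaussian integration by parts therefore gives
$$
\mathbb E_{s-1}[v_sz_s^\top]=-\sigma\bar H_sS_{s-1}.
$$
For $s\le T$, replacing $v_s$ by $\tilde v_s$ changes this expectation by at most $2\sqrt{d\delta}$ in norm. Lemma D.1 also gives $\eta\|\bar H_s\|\lesssim L\kappa/s+\delta$.

Let $\mathcal E$ be the event that (a) and (b) hold at all times and the bounds of Lemma D.2 hold. Then $\mathbb P(\mathcal E^c)\lesssim(n+K^2)\delta$. On $\mathcal E$, for $t\le\min\{T,n\}$,
$$
S_t=Y_t+N_t-\eta\sigma^2\sum_{s\le t}\bar H_sS_{s-1}+E_t,\qquad\|E_t\|\le2n\sqrt{d\delta}\le1/d.\tag{12}
$$
For large $C_0$,
$$
\eta\sigma^2\sum_{s\le t}\|\bar H_s\|\le C\sigma^2\kappa L^2\le\tfrac12.
$$
We may therefore take maxima over $t\le\min\{T,n\}$ in (12) and absorb the third term. We do this once in operator norm and once after multiplying by $\mu_j$. Since $\|Y_t\mu_j\|\le2\theta_j(t)\le2\theta_j(t-1)+2\lesssim L$, we obtain
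$$
\|S_t\|\lesssim L^2\sqrt{\kappa\beta},\qquad\|S_t\mu_j\|\lesssim L^{3/2}\sqrt\beta.\tag{13}
$$

The first bound gives $\sqrt L\,\sigma\|S_t\|\lesssim L^{5/2}\sqrt\Lambda\le C_0^{-1/2}$, so (c) holds. For (d), Lemma D.1(i) and (5) give
$$
|a_i^\top Y_t\mu_j-\theta_j(t)\mathbf 1\{i=j\}|\lesssim L\big(\sqrt{L/m}+K^{-1/2}\big)\lesssim C_0^{-1/2}.
$$
By Lemma D.2 and the second bound in (13), the other terms of (12) contribute at most a constant times
$$
L^{3/2}\sqrt\Lambda+\sigma^2\kappa L^{7/2}\sqrt\beta+1/d\lesssim C_0^{-1/2}.
$$
Thus (d) holds too. No condition fails at any $t\le\min\{T,n\}$, so $T=n+1$ on $\mathcal E$.

### D.4 The Risk of the Last Iterate

*Proof of Theorem 4.* On $\mathcal E$, Jensen's inequality and conditions (c), (d) give
$$
\mathcal L_j\le\log\big(1+Ke^{-\theta_j(n)+2+2\sigma^2\|S_n\|^2}\big)\le\log\big(1+e^4Ke^{-\theta_j(n)}\big)\lesssim L\,\psi_j(n).
$$
The last step follows by treating $Ke^{-\theta_j(n)}\le1$ and $1<Ke^{-\theta_j(n)}\le K$ separately. By Lemma D.1(ii),
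$$
\mathcal R(S_n)\lesssim L\sum_j\min\Big\{\pi_j,\frac L{\eta n}\Big\}\lesssim L^{2-1/\alpha}(\eta n)^{-(1-1/\alpha)}.
$$

In all cases, $\|S_n\|\le2\sum_t\|x_t\|$ and $\mathcal R(S)\le\log K+2\|S\|\,\mathbb E\|x\|$. Hence $\mathbb E[\mathcal R(S_n)^2]\lesssim n^2d^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O\big(nd\sqrt{(n+K^2)\delta}\big)$ to the expected risk. For large $C_\delta$, this is $O(d^{-\alpha})$, and $d^{-\alpha}\le k^{1-\alpha}=(\eta n)^{-(1-1/\alpha)}$. ∎

*Proof of Corollary 5.* Put $k=k_*/(2C_0L^5)$. If $k\ge1$, choose $\eta=k^\alpha/n\le1$. Since $\Lambda_0(k_*)\le1$,
$$
\Lambda(k)\le\sigma^2+\frac k{k_*}\Lambda_0(k_*)\le\frac1{C_0L^5},
$$
and Theorem 4 gives risk $O(L^2k^{1-\alpha})$. If $k<1$, take $\eta=0$, whose risk $\log K$ satisfies the same bound. Finally, Theorem 1 gives $L^2k^{1-\alpha}\lesssim L^{5\alpha}k_*^{1-\alpha}\lesssim L^{5\alpha}\mathcal R^*(m,n)$. ∎
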